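\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[numbers]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{How many neighbors does a robust\\ neighborhood preserving layer need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neighborhood preserving layer stores embeddings of $N$ reference points and answers a query with a weighted average of at most $k$ of them. We study the factor by which such a layer must amplify the Lipschitz constant of the stored table if it reproduces the table at the reference points. We take the worst case over tables and over reference sets in $\ell_\infty$ of unrestricted dimension, or equivalently in any metric space. The optimal factor is of order $N^{1/(k-1)}$ for fixed $k\ge2$, and it is $(\log N)^{1-o(1)}$ whenever $\log N\le k\le N^{o(1)}$. The lower bounds allow arbitrary signed weights. Thus the exponent of $\log N$ in the extension theorems of Johnson--Lindenstrauss--Schechtman and Lee--Naor is optimal among linear extension operators that read $N^{o(1)}$ values per query. The previous lower bound in this range was of order $\sqrt{\log N}$. The exponent for operators that may read the whole table is not determined here.
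\end{abstract}

\textbf{keywords:} Adversarial Attack; Robustness; Neighborhood Preservation; Lipschitz Extension; Expander Graphs.

\section{Introduction}

A small change of the input can alter the prediction of a neural network \citep{szegedy}, and attacks such as projected gradient descent (PGD) find such changes inside a small $\ell_\infty$ ball \citep{madry}. A bound on the Lipschitz constant of the network rules them out within a certified radius \citep{hein}. It is therefore useful to know how small the Lipschitz constant of a given type of layer can be.

Liu, Malon, Xue and Kruus \citep{liu} proposed a neighborhood preserving layer as a substitute for fully connected layers. It learns a table of embeddings in which nearby reference points receive nearby values. An unseen point is embedded by averaging the entries of $k$ neighbors. Their analysis bounds the derivative of one weighting rule at a fixed query, in terms of the largest entry of the table. It leaves open the question behind the design: if the table preserves neighborhoods, how much of this can an average of $k$ entries pass on to all unseen points?

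This is a question about linear Lipschitz extension. Johnson, Lindenstrauss and Schechtman \citep{jls} showed that a map from $N$ points of a metric space into a Banach space extends with its Lipschitz constant multiplied by $O(\log N)$. Lee and Naor \citep{ln} improved this to $O(\log N/\log\log N)$; see \citep{basso} for a recent account. Both extensions are weighted averages. The best published lower bound we know of is $\Omega(\sqrt{\log N})$, by Naor and Rabani \citep{nr}. The number of values that an extension operator reads per query is called its \emph{depth}, and it has been studied for smooth and Sobolev functions \citep{fil}.

We determine the exponent of $\log N$ for operators of subpolynomial depth. Let $\Lambda_k(N)$ be the best factor achievable with $k$ neighbors, in the worst case over sets of at most $N$ points in any metric space. Our main result, Theorem~\ref{thm:main}, states that for large $N$ and every integer $2\le J\le\frac12\log\log N$,
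\[
\Lambda_k(N)\ \ge\ cJ^{-4}(\log N)^{1-\frac1{J+1}}\qquad\text{whenever } k\le N^{1/(5J^2)}.
\]
Hence any operator that achieves $(\log N)^{1-\epsilon}$ on all reference sets must read $N^{\Omega(\epsilon^2)}$ values at some query. We also construct layers that attain $O(\log N)$ with $\lceil\log N\rceil$ neighbors, and $O(k^2N^{1/(k-1)})$ with any $k\ge2$. The latter order is optimal for fixed $k$. Finally, for sufficiently dense samples of a Euclidean ball in $\R^p$, we show that the factor is $\Omega(\sqrt{p/\log k})$.

The main proof uses a tower of $J$ expanders whose edges have increasing lengths. We average the weight vectors of the layer over one expander at a time. An average of $k$-sparse vectors is normally far from sparse. We show that for a layer with a small Lipschitz constant it stays close to a $k$-sparse vector at every level. After the last level, however, it must be close to the uniform distribution.

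Several ingredients have earlier sources. A single expander with stretched distances is the example of \citep{nr}. Random matchings between copies of an expander were used by Schwartz and Tur \citep{st}, in a two-level construction, to obtain an $\Omega((\log N)^{2/3})$ gap for $0$-extension. That problem assigns one terminal to each vertex and does not permit averages. The fact that small subsets of a random graph are close to forests is the basis of the local embeddings in \citep{alnrrv,cmm}. What we add is an induction that handles signed averages of polynomially many points, with errors that only add up over the levels. Our layers use the minimal separators of Papasoglu \citep{papasoglu} and Nabutovsky \citep{nabutovsky}, and classical ball growing \citep{ap}. A related trade-off between the number of colors and the cluster diameter appears in \citep{ls}.

Section 2 fixes the model and collects background. Section 3 constructs the layers. Section 4 proves the upper and lower bounds, and Section 5 lists what remains open.

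\section{Model setup and background}

Throughout, $c$ and $C$ are positive absolute constants, $\log$ is the natural logarithm, and $\clip(t)=\min\{1,\max\{0,t\}\}$. Expectations over finite sets are uniform.

\subsection{Model setup}

Let $(\Omega,d)$ be the metric space of features and let $X\subset\Omega$ be a finite set of at least two reference points. A \emph{table} is a map $f$ from $X$ to a normed space. We view a weight vector $\mu$ as a signed measure on $X$ and write $\mu(f)=\sum_z\mu(z)f(z)$. It is \emph{$k$-sparse} if it has at most $k$ nonzero entries.

\begin{definition}
A $k$-neighbor layer assigns to each $x\in\Omega$ a $k$-sparse signed measure $\mu_x$ on $X$ of total mass one, with $\mu_z=\delta_z$ for $z\in X$. Its output at $x$ is $\mu_x(f)$. Its amplification is the least $L$ such that
\begin{equation}\label{eq:amp}
|\mu_x(f)-\mu_{x'}(f)|\le L\,\Lip(f)\,d(x,x')\qquad\text{for all }x,x'\in\Omega,\ f:X\to\R .
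\end{equation}
We let $\Lambda_k(N)$ be the supremum, over all $(\Omega,X)$ with $|X|\le N$, of the infimum of the amplifications of $k$-neighbor layers.
\end{definition}

Always $L\ge1$. By the Hahn--Banach theorem, \eqref{eq:amp} then holds for tables in every normed space. The $k$ points that are used need not be the nearest ones.

\subsection{Adversarial attack}

A perturbation of size $\epsilon$ in the features moves the output by at most $L\Lip(f)\epsilon$. So $L$ is the factor lost in a Lipschitz robustness certificate when one passes from the table to the layer.

The $\ell_\infty$ norm, in which PGD is usually run, is the worst case. Indeed, $x\mapsto(d(x,z))_{z\in X}$ is a $1$-Lipschitz map into $\ell_\infty^{|X|}$ that is isometric on $X$. A layer for the image of $X$ pulls back to $\Omega$ without an increase in amplification.

Training the weights together with the table does not avoid our lower bounds. Fix $z_0\in X$, and let $f_1,\dots,f_q$ be the extreme points of the set of real $1$-Lipschitz functions on $X$ that vanish at $z_0$. The table $(f_1,\dots,f_q):X\to\ell_\infty^q$ is $1$-Lipschitz. Weights of mass one that give an $L$-Lipschitz extension of this one table already satisfy $\mu_z=\delta_z$ and \eqref{eq:amp}.

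\subsection{Comparing weight vectors}

Consider a finite connected graph with positive edge lengths $\ell_e$ and its shortest path metric. For a signed measure $\xi$ of mass zero, the \emph{transport norm} is
\begin{equation}\label{eq:W}
\|\xi\|_W=\max_{\Lip(\psi)\le1}\xi(\psi)=\min\Big\{\sum_e\ell_e|c_e|:\ \xi=\sum_{e=uv}c_e(\delta_u-\delta_v)\Big\},
\end{equation}
where the equality is linear programming duality. For $\xi$ of arbitrary mass, the \emph{flat norm} at scale $r$ is
\[
\|\xi\|_{(r)}=\max\{\xi(\psi):\ |\psi|\le1,\ \Lip(\psi)\le1/r\}.
\]
It is at most $\|\xi\|_1$ and is nonincreasing in $r$. Neither norm increases when $\xi$ is pushed forward by a $1$-Lipschitz map.

We use the following case of Friedman's theorem \citep{friedman}. For two independent uniform permutations of $M$ points, the associated $4$-regular multigraph has second largest adjacency eigenvalue at most $7/2$, with probability tending to one as $M\to\infty$.

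\section{A layer with few neighbors}

\subsection{Layer structure}

The layer is assembled from clusterings of $X$ at every dyadic scale $j\in\mathbb Z$. Given $S\subset X$, join two points of $X\setminus S$ when their distance is at most $2^{j+3}$, and call the connected components \emph{clusters}. We say that $S$ is a \emph{$(j,\rho)$-separator} if all clusters have diameter at most $2\rho\cdot2^{j+3}$. Each cluster $P$ receives a representative $z_P\in P$ and a bump function
\[
b_P(x)=\clip\big(2-2^{-j-1}d(x,P)\big).
\]
At any $x$, at most one bump of a given separator is positive. Write $h(x)=d(x,X)$ and let $x^*$ be a nearest reference point. If $h(x)\le2^{j+1}$ and $x^*\notin S$, then one of these bumps equals $1$ at $x$.

Suppose that we have $(j,\rho)$-separators $S_{j,1},\dots,S_{j,n}$ for each $j$, with $\rho\ge1$. Suppose also that we have \emph{gates} $\alpha_i:[0,\infty)\to[0,1]$ that vanish on $[1,\infty)$ and satisfy $\sum_{i=1}^n|\alpha_i(u)-\alpha_i(u')|\le2n|u-u'|$. A query $x\notin X$ is processed as follows.
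\begin{itemize}
\item Give each cluster $P$ of $S_{j,i}$ the score $\phi_{j,i,P}(x)=\alpha_i(|\log_2h(x)-j|)\,b_P(x)$.
\item Let $Z(x)$ be the sum of all scores.
\item Use the weights $\mu_x=Z(x)^{-1}\sum_{j,i,P}\phi_{j,i,P}(x)\,\delta_{z_P}$.
\end{itemize}

\begin{lemma}\label{lem:layer}
If $Z\ge Z_0>0$ on $\Omega\setminus X$ and $Z_0\le n$, the amplification is at most $C\rho n/Z_0$.
\end{lemma}

\begin{proof}
A positive score at $x$ requires $h(x)/2<2^j<2h(x)$, and then $d(x,z_P)\le40\rho h(x)$. Let $f$ be $1$-Lipschitz, and extend it to a $1$-Lipschitz real function on $\Omega$. Then $|\mu_x(f)-f(x)|\le40\rho h(x)$ for all $x$.

Take $x,x'$ with $h:=h(x)\ge h(x')$, and put $t=d(x,x')$. If $t\ge h/2$, the last bound gives $|\mu_x(f)-\mu_{x'}(f)|\le161\rho t$. Otherwise $|\log_2h(x)-\log_2h(x')|\le3t/h$, and only the at most three scales with $h/4<2^j<2h$ matter. For each separator at these scales, the bumps change by at most $4t/h$ in total. So the score vector changes by at most $3(6n+4n)t/h$ in $\ell_1$, and $\|\mu_x-\mu_{x'}\|_1\le60nt/(hZ_0)$. This difference has mass zero and is supported within $41\rho h$ of $x$, which proves the claim.
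\end{proof}

\subsection{Choosing representative points}

To keep $Z$ positive, no reference point may lie in all the separators that are in use. The next lemma gives two ways to make separators small. Fix $j$, and let $B(z,r)$ be the set of points of $X$ within distance $2^{j+3}r$ of $z\in X$.

\begin{lemma}\label{lem:sep}
Let $|X|\le N$, let $\omega$ be positive weights on $X$, and let $\lambda\ge1$ be an integer.
\begin{enumerate}
\item[(a)] For integers $n\ge1$ and $\rho\ge n\lambda$, there are $(j,\rho)$-separators $S_1,\dots,S_n$ such that $I_0=X$ and $I_i=S_1\cap\dots\cap S_i$ satisfy
\[
\omega\big(I_i\cap B(z,\rho-i\lambda)\big)\le\lambda^{-i}\,\omega\big(B(z,\rho)\big)\qquad(z\in X,\ 0\le i\le n).
\]
\item[(b)] There is a $(j,\lambda\log_2N)$-separator $S$ with $\omega(S)\le\omega(X)/\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $A(z,r)=B(z,r+1)\setminus B(z,r)$.

(a) Let $S_i$ minimize $\omega(I_{i-1}\cap S)$ over all $(j,\rho)$-separators $S$. For $0\le r\le\rho-1$, the set $(S_i\setminus B(z,r))\cup A(z,r)$ is also a separator, since each of its clusters lies in $B(z,r)$ or in a cluster of $S_i$. By minimality,
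\[
\omega(I_i\cap B(z,r))\le\omega(I_{i-1}\cap A(z,r)).
\]
Summing over the $\lambda$ integers $r$ in $[\rho-i\lambda,\rho-(i-1)\lambda)$ gives
\[
\lambda\,\omega(I_i\cap B(z,\rho-i\lambda))\le\omega(I_{i-1}\cap B(z,\rho-(i-1)\lambda)),
\]
and the claim follows by induction.

(b) Repeat the following step on the points not yet removed. Take a heaviest point $z$ and the least integer $r\ge0$ with $\omega(A(z,r))\le\omega(B(z,r))/\lambda$. Put $A(z,r)$ into $S$ and remove $B(z,r+1)$. The choice of $z$ gives $(1+1/\lambda)^r\le N$, so $r\le\lambda\log_2N$. Every cluster lies in one of the disjoint sets $B(z,r)$, and the weight bound follows by summation.
\end{proof}

\section{Theoretical analysis}

We first bound the amplification of the layers of Section 3. Then we prove lower bounds for all $k$-neighbor layers.

\begin{theorem}\label{thm:upper}
For all $k,N\ge2$,
\[
\Lambda_k(N)\le C\min\big\{k^2N^{1/(k-1)},\ N^{6/k}\log N\big\}.
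\]
Both bounds are attained with nonnegative weights.
\end{theorem}

\begin{remark}
In the first bound, $k-1$ neighbors handle one scale. The remaining neighbor lets the layer pass to the next scale by exchanging one separator at a time.
\end{remark}

\begin{proof}
For the first bound, put $n=k-1$ and $\lambda=\lfloor4N^{1/n}\rfloor+1$, so that $\lambda^n>2kN$. Let $I_{j,i}$ denote the intersection of the first $i$ separators at scale $j$.

For even $j$, apply Lemma~\ref{lem:sep}(a) with $\omega\equiv1$ and $\rho=3n\lambda$. Every ball of radius $2n\lambda\cdot2^{j+3}$ centered in $X$ then contains at most $N\lambda^{-i}$ points of $I_{j,i}$. For odd $j$, apply it with $\rho=n\lambda$ and
\[
\omega=\sum_{i=0}^n\lambda^i\big(\mathbf 1_{I_{j-1,i}}+\mathbf 1_{I_{j+1,i}}\big).
\]
The bound at the two adjacent scales gives $\omega(B(z,\rho))\le2kN<\lambda^n$. A point $z\in I_{j\pm1,i}\cap I_{j,n-i}$ would therefore satisfy $\lambda^i\le\omega(z)<\lambda^{i-n}\lambda^n$, which is impossible. Hence
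\begin{equation}\label{eq:empty}
I_{j,i}\cap I_{j+1,n-i}=\emptyset\qquad(j\in\mathbb Z,\ 0\le i\le n).
\end{equation}

Use the gates $\alpha_i(u)=\clip(2(n(1-u)-i+1))$, which vary on disjoint intervals with slope $-2n$. Write $\log_2h(x)=j+u$ with $0\le u<1$. Only the scales $j$ and $j+1$ are in use, and the number of positive gates is $\lceil n(1-u)\rceil+\lceil nu\rceil\le k$. For $i=\lfloor n(1-u)+1/2\rfloor$, the first $i$ gates at scale $j$ and the first $n-i$ at scale $j+1$ equal $1$. By \eqref{eq:empty}, $x^*$ avoids one of the corresponding separators, so $Z\ge1$. Lemma~\ref{lem:layer} gives amplification at most $Cn^2\lambda$.

For the second bound, put $n=\lfloor k/2\rfloor\ge k/3$ and $\lambda=\lfloor4N^{2/n}\rfloor+1$. At each scale start with $\omega\equiv1$ and apply Lemma~\ref{lem:sep}(b) $n$ times, multiplying the weights on the chosen separator by $\lambda$ after each round. The total weight at most doubles per round, so it ends at most $2^nN<\lambda^{n/2}$. Thus each point lies in fewer than $n/2$ of the separators. With the gates $\alpha_i(u)=\clip(1-u)$, at most $2n\le k$ scores are positive and $Z\ge n/2$. Lemma~\ref{lem:layer} gives amplification at most $C\lambda\log N$.
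\end{proof}

For fixed $k$, a topological obstruction shows that the first bound has the right order.

\begin{theorem}\label{thm:top}
For all $k,N\ge2$ and every norm on $\R^k$, there is a set of at most $N$ points of $\R^k$ on which every $k$-neighbor layer has amplification $L\ge N^{1/(k-1)}/24$.
\end{theorem}

\begin{proof}
Put $r=12N^{-1/(k-1)}$. Since $L\ge1$, we may assume $r\le1$. Let $X$ be a maximal $r$-separated subset of the unit sphere. Comparing volumes in the shell between the radii $1\pm r/2$ gives $|X|\le2k(1+2/r)^{k-1}\le N$.

Let $G(x)=\sum_z\mu_x(z)z$ be the output for the identity table. On the sphere, $\|G(x)-x\|\le(L+1)r$. If $(L+1)r<1$, then by Brouwer degree the image of the unit ball contains a neighborhood of $0$. But $G$ takes values in finitely many affine subspaces of dimension at most $k-1$. Hence $2Lr\ge(L+1)r\ge1$.
\end{proof}

This obstruction disappears once $k\ge\log N$. For that range we build a reference set from random permutations. Permutations $\pi_1,\dots,\pi_q$ of a set define a multigraph with one edge $(t,a)$ from $t$ to $\pi_at$ for each point $t$ and index $a$. Distances and cycles ignore the directions.

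Fix integers $J\ge2$ and $\Delta\ge\max\{3^{J+1},\Delta_0\}$, where $\Delta_0$ is a large absolute constant. Put
\[
m=8\Delta\lceil\log_2(32J)\rceil,\qquad Q=(32J)^\Delta\le2^{m/8},\qquad K=\Delta^{1/(J+1)}\ge3 .
\]

\begin{lemma}\label{lem:perm}
Let $M\ge2^{3m}$ and $2\le q\le2J$. There are permutations $\pi_1,\dots,\pi_q$ of an $M$-point set with the following properties.
\begin{enumerate}
\item[(a)] Every map $\phi$ from this set into $\ell_1$ satisfies
\[
\E_{t,t'}\|\phi(t)-\phi(t')\|_1\le8\max_{t,\ a\in\{1,2\}}\|\phi(t)-\phi(\pi_at)\|_1 .
\]
\item[(b)] In the multigraph of all $q$ permutations, every set of $v\le2^{-m}M$ vertices spans at most $(1+1/\Delta)v$ edges.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose the permutations independently and uniformly. By Friedman's theorem, with probability at least $3/4$ every real function $\phi$ satisfies
\[
\E_{t,t'}(\phi(t)-\phi(t'))^2\le8\,\E_{t,\,a\in\{1,2\}}(\phi(t)-\phi(\pi_at))^2 .
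\]
Apply this to the indicators of the superlevel sets of each coordinate, integrate over the level, and sum over the coordinates. This gives (a).

If (b) fails, it fails for a connected set. If that set has $v$ vertices and $u=\lfloor v/\Delta\rfloor+1$, it contains a spanning tree and $u+1$ further edges. Put $D=4J$. There are $M$ choices of a root. There are at most $(eD)^v$ choices of the labeled tree, viewed as a rooted subtree of the $2q$-regular tree. There are at most $\binom{qv}{u+1}\le(eD\Delta)^{u+1}$ choices of the tails and labels of the further edges.

Expose the tree first and then the further edges one at a time. Each of these ends in the tree with conditional probability at most $v/(M-v)\le2v/M$. We have $v<\Delta u$, and each of $(eD)^\Delta$, $2eD\Delta$ and $\Delta^2$ is at most $Q$. At most $\Delta$ values of $v$ give the same $u$. So (b) fails with probability at most
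\[
\sum_{v\le2^{-m}M}M(eD)^v\Big(\frac{2eD\Delta v}{M}\Big)^{u+1}\le Q^2\sum_{u\ge1}u\,(Q^22^{-m})^u\le4Q^42^{-m}<\frac14 .\qedhere
\]
\end{proof}

We now define the tower. For $1\le j\le J$, let $V_j$ be a set of size $M_j=2^{3m(J+1-j)}$. Take two \emph{generators} of each level $i=1,\dots,J$, and give them length $K^i$. On $V_j$, the generators of levels $i\ge j$ act by the permutations of Lemma~\ref{lem:perm}, with those of level $j$ acting as $\pi_1,\pi_2$. The generators of levels $i<j$ act trivially on $V_j$.

Let $U_j=V_j\times\dots\times V_J$, with the coordinatewise action, and let $U_{J+1}$ be a point. We make $U_j$ a weighted graph by joining $u$ to $gu$ for each generator $g$ of level at least $j$. It is connected: by Lemma~\ref{lem:perm}(a), the coordinates can be set one after another, starting from the last. The projection $U_j\to U_{j+1}$ is $1$-Lipschitz.

The next lemma says that above a small subset of $V_j$, weight vectors can be compared in $\ell_1$ with only a constant loss. This will let us apply Lemma~\ref{lem:perm}(a) to them.

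\begin{lemma}\label{lem:thin}
Let $A\subset V_j$ with $|A|\le2^{-2m}M_j$, and put $R=\Delta K^j$. There are a $(1/R)$-Lipschitz function $\chi:U_j\to[0,1]$, equal to $1$ on $A\times U_{j+1}$, and a linear map $\Phi$ from signed measures on $U_j$ to $\ell_1$, such that
\[
\|\chi\xi\|_{(R)}\le\|\Phi\xi\|_1\ \text{ for all }\xi,\qquad\|\Phi\xi\|_1\le\frac{17}{R}\|\xi\|_W\ \text{ for all $\xi$ of mass zero.}
\]
\end{lemma}

\begin{proof}
Let $\tau(u)$ be the number of steps from the $V_j$-coordinate of $u$ to $A$ in the multigraph on $V_j$, and put $\chi=\clip(1-\tau/\Delta)$. All edges of $U_j$ have length at least $K^j$, so $\chi$ is $(1/R)$-Lipschitz. Let $H$ be the subgraph of $V_j$ induced by the vertices within $\Delta$ steps of $A$. It has at most $Q|A|\le2^{-m}M_j$ vertices. Let $\widetilde H$ be the subgraph of $U_j$ induced by $\{\tau\le\Delta\}$.

\emph{A random forest.} By Lemma~\ref{lem:perm}(b), every set $E$ of edges of $H$ touches at least $\Delta|E|/(\Delta+1)$ vertices. By Hall's theorem, we can assign $\Delta$ copies of each edge to its endpoints so that no vertex receives more than $\Delta+1$ copies. This is a bipartite multigraph between edges and vertices, and K\H{o}nig's edge coloring theorem splits it into $\Delta+1$ matchings. Choose one uniformly and keep the edges of $H$ that it matches. Each edge is kept with probability $\Delta/(\Delta+1)$, and each vertex is assigned at most one kept edge.

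Keep an edge of $\widetilde H$ if the edge of $H$ below it is kept. Assign it to its tail or its head in the same way, using the tail when the edge below is a loop. Since the generators are permutations, each vertex of $\widetilde H$ again receives at most one edge. So each component of the kept graph has at most one cycle. Delete one edge of each cycle, chosen with probability proportional to its length. This gives a spanning forest $T$ of $\widetilde H$, with distance $d_T$ (infinite between components). For an edge $uv$ of $\widetilde H$ of length $\ell$, the expectation of $d_T(u,v)$ given that the edge is kept is at most $2\ell$. Hence
\begin{equation}\label{eq:forest}
\E\min\{d_T(u,v),R\}\le2\ell+\frac R{\Delta+1}\le3\ell .
\end{equation}

\emph{Coordinates.} Root each tree of $T$ and choose $\theta$ uniformly in $[0,R)$. Cut every edge across which $\lfloor(\text{distance to the root}+\theta)/R\rfloor$ changes. The resulting pieces are rooted trees of depth less than $R$. Given $T$, two vertices $u,v$ lie in different pieces with probability at most $d_T(u,v)/R$.

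For a signed measure $\zeta$ on $\widetilde H$, let $\Psi\zeta$ have a coordinate $\zeta(P)$ for each piece $P$ and a coordinate $\ell_e\zeta(P_e)/R$ for each uncut edge $e$ of $T$. Here $P_e$ is the part of the piece below $e$. Writing a test function as its value at the root of a piece plus its increments along edges shows that $\|\zeta\|_{(R)}\le\|\Psi\zeta\|_1$.

Also $\|\Psi\delta_u\|_1\le2$, and $\|\Psi(\delta_u-\delta_v)\|_1=d_T(u,v)/R$ when $u,v$ lie in the same piece. So given $T$, the expectation of $\|\Psi(\delta_u-\delta_v)\|_1$ is at most $\min\{4,5d_T(u,v)/R\}$. By \eqref{eq:forest}, $\E\|\Psi(\delta_u-\delta_v)\|_1\le15\ell/R$ for each edge $uv$ of $\widetilde H$ of length $\ell$.

There are finitely many possible maps $\Psi$. Let $\Phi\xi$ be the concatenation of the vectors $\Psi(\chi\xi)$, each multiplied by its probability. The first inequality follows. For the second, by \eqref{eq:W} it suffices to treat $\xi=\delta_u-\delta_v$ for an edge $uv$ of length $\ell$. If $\chi(u)=\chi(v)=0$, then $\Phi\xi=0$. Otherwise the edge lies in $\widetilde H$, and
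\[
\chi\xi=\chi(u)(\delta_u-\delta_v)+(\chi(u)-\chi(v))\delta_v
\]
gives $\|\Phi\xi\|_1\le15\ell/R+2\ell/R$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $N$ be larger than an absolute constant, and let $J$ be an integer with $2\le J\le\frac12\log\log N$. There is a set $X$ of at most $N$ points in $\ell_\infty^N$ such that, for all $k\le N^{1/(5J^2)}$, every $k$-neighbor layer on $X$ has amplification
\[
L\ge cJ^{-4}(\log N)^{1-\frac1{J+1}} .
\]
\end{theorem}

\begin{remark}\label{rem:weak}
The proof covers layers with small tails and layers that smooth the table. Besides \eqref{eq:amp} and total mass one, it needs only two conditions. Each $\mu_x$ is within $\ell_1$ distance $1/4$ of a $k$-sparse vector. For $z\in X$ we have $|\mu_z(f)-f(z)|\le L\sigma\Lip(f)$, where $\sigma$ is the least distance between reference points.
\end{remark}

\begin{proof}
Attach to each $x\in U_1$ a new vertex by an edge of length $\Delta$. Let $\Omega$ be the resulting graph, and let $X$ be the set of new vertices. We will show that for $k\le2^m$, under the conditions of Remark~\ref{rem:weak},
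\begin{equation}\label{eq:goal}
L\ge\frac{K^J}{300J}.
\end{equation}

Identify $X$ with $U_1$, so that each $\mu_x$ is a measure on $U_1$. Distances between distinct points of $X$ exceed those of $U_1$ by $2\Delta$. Thus every $1$-Lipschitz function on $U_1$, and every function bounded by $\Delta$, is $1$-Lipschitz on $X$. Moreover $\sigma\le2\Delta+K\le3\Delta$. So for $x\in U_1$,
\begin{align}
\|\mu_x-\mu_{gx}\|_W&\le LK^i&&\text{if $g$ has level $i$,}\label{eq:a}\\
\|\mu_x-\mu_{gx}\|_1&\le LK/\Delta&&\text{if $g$ has level $1$,}\label{eq:b}\\
\|\mu_x-\delta_x\|_W&\le4L\Delta.\label{eq:c}
\end{align}

For $1\le j\le J$ and $z\in U_{j+1}$, average $\mu_x$ over all $x\in U_1$ that project to $z$, and push the average forward to $U_j$. Call the result $\mu^j_z$. A generator $g$ maps the points above $z$ bijectively to the points above $gz$. Hence \eqref{eq:a} gives
\begin{equation}\label{eq:avg}
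\|\mu^j_z-\mu^j_{gz}\|_W\le LK^{j+1}\qquad\text{if $g$ has level $j+1$.}
\end{equation}
Put $r_j=\Delta K^j/3$. We measure the distance of these averages from sparse vectors by
\[
\beta_j=\E_{z\in U_{j+1}}\min\big\{\|\mu^j_z-\nu\|_{(r_j)}:\ \nu\text{ is a $k$-sparse signed measure on }U_j\big\}.
\]

\emph{The first level.} Fix $z\in U_2$. The generators of level $1$ fix $z$, so Lemma~\ref{lem:perm}(a) and \eqref{eq:b} give $\E_{t\in V_1}\|\mu^1_z-\mu_{(t,z)}\|_1\le8LK/\Delta$. Therefore
\begin{equation}\label{eq:first}
\beta_1\le\tfrac14+8LK/\Delta .
\end{equation}

\emph{From one level to the next.} Let $j<J$ and fix $z\in U_{j+2}$. For $t\in V_{j+1}$ write
\[
\xi_t:=\mu^j_{(t,z)}=\nu_t+\eta_t,
\]
where $\nu_t$ is a $k$-sparse measure attaining the minimum. Let $A\subset V_j$ consist of the $V_j$-coordinates of the atoms of all the $\nu_t$. Then $|A|\le kM_{j+1}\le2^{-2m}M_j$. Take $\chi$, $\Phi$ and $R=3r_j$ from Lemma~\ref{lem:thin}.

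The generators of level $j+1$ fix $z$. By \eqref{eq:avg}, each of them changes $\Phi\xi_t$ by at most $17LK^{j+1}/R=17LK/\Delta$. Lemma~\ref{lem:perm}(a) on $V_{j+1}$ now gives
\begin{equation}\label{eq:conc}
\E_{t,t'}\|\chi(\xi_t-\xi_{t'})\|_{(R)}\le136LK/\Delta .
\end{equation}
Let $\bar\xi=\E_t\xi_t$. Since $\chi\nu_t=\nu_t$ for every $t$, we have for each $t'$
\begin{equation}\label{eq:split}
\bar\xi-\nu_{t'}=\E_t\,\chi(\xi_t-\xi_{t'})+\chi\eta_{t'}+\E_t(1-\chi)\eta_t .
\end{equation}
The old error occurs twice in \eqref{eq:split}, but it is paid for only once. Indeed, if $\psi_1,\psi_2$ are bounded by $1$ and $(1/R)$-Lipschitz, then $\chi\psi_1+(1-\chi)\psi_2$ is bounded by $1$ and $(3/R)$-Lipschitz. So every signed measure $\eta$ satisfies
\[
\|\chi\eta\|_{(R)}+\|(1-\chi)\eta\|_{(R)}\le\|\eta\|_{(r_j)} .
\]
Take norms in \eqref{eq:split}, average over $t'$, and use \eqref{eq:conc}:
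\[
\E_{t'}\|\bar\xi-\nu_{t'}\|_{(R)}\le136LK/\Delta+\E_t\|\eta_t\|_{(r_j)} .
\]
The projection to $U_{j+1}$ sends $\bar\xi$ to $\mu_z^{j+1}$ and keeps $\nu_{t'}$ $k$-sparse. Also $r_{j+1}\ge R$, since $K\ge3$. Averaging over $z$, we obtain
\begin{equation}\label{eq:step}
\beta_{j+1}\le\beta_j+136LK/\Delta .
\end{equation}

\emph{The last level.} There is a single measure $\mu^J$, and it lives on $V_J$. By \eqref{eq:c}, its transport distance from the uniform distribution is at most $4L\Delta$. Let $\nu$ be $k$-sparse, let $A$ be a nonempty set of at most $k$ points containing its support, and put
\[
\psi=\clip\big(d(\cdot,A)/(\Delta K^J)\big),
\]
with the distance taken in $U_J$. This function is admissible for $\|\cdot\|_{(r_J)}$, and $\nu(\psi)=0$. It equals $1$ outside at most $kQ\le M_J/4$ points. Hence $\mu^J(\psi)\ge3/4-4L/K^J$, and so $\beta_J\ge3/4-4L/K^J$.

Since $K/\Delta=K^{-J}$, inequalities \eqref{eq:first} and \eqref{eq:step} give $\beta_J\le1/4+136JL/K^J$. Thus $1/2\le(136J+4)L/K^J$, which proves \eqref{eq:goal}.

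\emph{Choice of parameters.} Put $b=\lceil\log_2(32J)\rceil$. Then $\log_2|X|=12J(J+1)b\Delta$. Take
\[
\Delta=\Big\lfloor\frac{\log_2N}{12J(J+1)b}\Big\rfloor ,
\]
so that $|X|\le N$. Since $3^{J+1}\le3(\log N)^{0.55}$, the requirement $\Delta\ge\max\{3^{J+1},\Delta_0\}$ holds for large $N$. Further, $m=8b\Delta\ge\log_2N/(5J^2)$, so the hypothesis on $k$ implies $k\le2^m$. Finally,
\[
K^J=\Delta^{J/(J+1)}\ge cJ^{-3}(\log N)^{J/(J+1)}.
\]
The embedding of Section 2.2 transfers \eqref{eq:goal} to $\ell_\infty^N$.
\end{proof}

\begin{remark}
Sparsity is essential for this example. On the graph $\Omega$, let $\mu_x$, for $x\in U_1$, be uniform on the points with the same projection to $U_{j+1}$ as $x$, where $j=\lfloor J/2\rfloor$. For fixed $J$ these fibers have diameter $O(\Delta K^j)$, because the expanders have logarithmic diameter. Checking each edge gives amplification $O(\Delta/K^{j+1}+K^j)=O(\sqrt{\log N})$.
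\end{remark}

\begin{coro}
As $N\to\infty$:
\begin{enumerate}
\item[(i)] For fixed $k\ge2$, $\Lambda_k(N)=\Theta_k(N^{1/(k-1)})$.
\item[(ii)] If $\log N\le k\le N^{o(1)}$, then $\Lambda_k(N)=(\log N)^{1-o(1)}$.
\item[(iii)] If $\log N\le k\le N^{1/(2(\log\log N)^2)}$, then
\[
\frac{c\log N}{(\log\log N)^4}\le\Lambda_k(N)\le C\log N .
\]
\end{enumerate}
\end{coro}

\begin{proof}
The upper bounds are given by Theorem~\ref{thm:upper}, and the lower bound in (i) by Theorem~\ref{thm:top}. For (ii), Theorem~\ref{thm:main} applies with every fixed $J$ once $N$ is large. For (iii), take $J=\lfloor\frac12\log\log N\rfloor$, for which $(\log N)^{1/(J+1)}\le e^2$.
\end{proof}

The reference set of Theorem~\ref{thm:main} is specially built. The analysis in \citep{liu} concerns large samples from a density on Euclidean $\R^p$. We close with a simpler bound that applies to such samples.

\begin{theorem}\label{thm:euclid}
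Let $X$ be a finite subset of Euclidean $\R^p$. Suppose that every point of some ball of radius $R$ is within $R/(4\sqrt p)$ of $X$. Then for $k\ge2$, every $k$-neighbor layer on $X$ has amplification $L\ge\sqrt{p/(32\log k)}$.
\end{theorem}

\begin{remark}
For independent samples from a density that is bounded below on a ball, the hypothesis holds with probability tending to one as $N\to\infty$. On such data, amplification independent of $p$ requires $e^{\Omega(p)}$ neighbors. The dimension-free estimate of \citep{liu} concerns a different quantity, namely the derivative at a fixed query relative to the largest entry of the table.
\end{remark}

\begin{proof}
Assume $L\le\sqrt p$, center the ball at $0$, and let $G(x)=\sum_z\mu_x(z)z$. On the ball, $\|G(x)-x\|_2\le(L+1)R/(4\sqrt p)\le R/2$. By the divergence theorem, the mean of $\operatorname{tr}DG$ over the ball is at least $p/2$. Each weight $x\mapsto\mu_x(z)$ is Lipschitz, so it is differentiable almost everywhere, with zero gradient almost everywhere on its zero set. Choose $x$ at which these properties hold for all $z$ and $\operatorname{tr}DG(x)\ge p/2$.

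Let $g$ be a standard Gaussian vector, and let $\ell(g)$ be the Lipschitz constant of $\langle g,\cdot\rangle$ on the support of $\mu_x$. Extend this function from the support to an $\ell(g)$-Lipschitz table on $X$. The gradient of the output at $x$ is $DG(x)^Tg$, so $\|DG(x)^Tg\|_2\le L\ell(g)$.

Now $\ell(g)$ is the largest absolute value of at most $\binom k2$ standard normal variables. Hence $\E e^{\ell(g)^2/4}\le k^2$, and Jensen's inequality gives $\E\ell(g)^2\le8\log k$. Therefore
\[
p/2\le\E\langle g,DG(x)^Tg\rangle\le L\,\E\big[\|g\|_2\,\ell(g)\big]\le L\sqrt{8p\log k}.\qedhere
\]
\end{proof}

\section{Conclusion}

In the worst case over metric spaces, a layer with a fixed number $k\ge2$ of neighbors amplifies the Lipschitz constant of its table by a factor of order $N^{1/(k-1)}$. About $\log N$ neighbors reduce the factor to $O(\log N)$. After that, no choice of weights lowers the exponent of $\log N$ until the layer reads a fixed power of $N$ entries.

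The exponent for unrestricted operators is not settled by this argument. For $k<\log N$ our bounds differ by a factor $O(k^2)$, and the hard reference sets of Theorem~\ref{thm:main} are placed in dimension $N$. We also give no efficient way to find the minimal separators of Lemma~\ref{lem:sep}(a).

\begin{thebibliography}{99}

\bibitem{alnrrv} S. Arora, L. Lov\'asz, I. Newman, Y. Rabani, Y. Rabinovich, and S. Vempala. Local versus global properties of metric spaces. \emph{SIAM Journal on Computing}, 41, 2012.

\bibitem{ap} B. Awerbuch and D. Peleg. Sparse partitions. In \emph{FOCS}, 1990.

\bibitem{basso} G. Basso. Lipschitz extension theorems with explicit constants. arXiv:2310.13554, 2023.

\bibitem{cmm} M. Charikar, K. Makarychev, and Y. Makarychev. Local global tradeoffs in metric embeddings. \emph{SIAM Journal on Computing}, 39, 2010.

\bibitem{fil} C. Fefferman, A. Israel, and G. K. Luli. The structure of Sobolev extension operators. arXiv:1206.1979, 2012.

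\bibitem{friedman} J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. \emph{Memoirs of the American Mathematical Society}, 195(910), 2008.

\bibitem{hein} M. Hein and M. Andriushchenko. Formal guarantees on the robustness of a classifier against adversarial manipulation. In \emph{NeurIPS}, 2017.

\bibitem{jls} W. B. Johnson, J. Lindenstrauss, and G. Schechtman. Extensions of Lipschitz maps into Banach spaces. \emph{Israel Journal of Mathematics}, 54, 1986.

\bibitem{ln} J. R. Lee and A. Naor. Extending Lipschitz functions via random metric partitions. \emph{Inventiones Mathematicae}, 160, 2005.

\bibitem{ls} N. Linial and M. Saks. Low diameter graph decompositions. \emph{Combinatorica}, 13, 1993.

\bibitem{liu} B. Liu, C. Malon, L. Xue, and E. Kruus. Improving neural network robustness through neighborhood preserving layers. arXiv:2101.11766, 2021.

\bibitem{madry} A. Madry, A. Makelov, L. Schmidt, D. Tsipras, and A. Vladu. Towards deep learning models resistant to adversarial attacks. arXiv:1706.06083, 2017.

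\bibitem{nabutovsky} A. Nabutovsky. Linear bounds for constants in Gromov's systolic inequality and related results. \emph{Geometry \& Topology}, 26, 2022.

\bibitem{nr} A. Naor and Y. Rabani. On Lipschitz extension from finite subsets. \emph{Israel Journal of Mathematics}, 219, 2017.

\bibitem{papasoglu} P. Papasoglu. Uryson width and volume. \emph{Geometric and Functional Analysis}, 30, 2020.

\bibitem{st} R. Schwartz and N. Tur. The metric relaxation for $0$-extension admits an $\Omega(\log^{2/3}k)$ gap. In \emph{STOC}, 2021.

\bibitem{szegedy} C. Szegedy, W. Zaremba, I. Sutskever, J. Bruna, D. Erhan, I. Goodfellow, and R. Fergus. Intriguing properties of neural networks. arXiv:1312.6199, 2013.

\end{thebibliography}
\end{document}
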